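# Chalker's scaling in the critical random matrix ensemble at arbitrary coupling, up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the one-dimensional Gaussian critical power-law random banded matrices, unitary or orthogonal, with any fixed band width $b$ and any positive variance profile at short distances. At a fixed energy we prove two relations, each up to a power of a logarithm. First, the time-averaged return probability at time $T$ in a sample of size $N$ equals the mean inverse participation ratio at size $\min(N,T)$. Second, $\omega C(\omega)$ equals that ratio at size $1/\omega$. Here $C(\omega)$ is the two-eigenfunction correlator, averaged over bins of arbitrarily small fixed relative width, and $\omega$ exceeds the level spacing by a power of a logarithm. Consequently, if one of the exponents $d_2$ and $\mu$ exists, so does the other, and $\mu=1-d_2$. The virial expansion had given this relation to order $b^2$. We do not establish the existence or the values of the exponents.

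## 1. Introduction

Eigenfunctions at an Anderson transition are expected to obey two power laws. One governs the inverse participation ratio in a sample of size $N$. The other governs the overlap $\sum_x|\psi_n(x)|^2|\psi_k(x)|^2$ of two states whose energies differ by $\omega$:
$$I_2\propto N^{-d_2},\qquad C(\omega)\propto\omega^{-\mu}.\tag{1}$$
Chalker and Daniell [1] proposed that the two exponents are linked. In one dimension their ansatz reads
$$\mu=1-d_2 .\tag{2}$$
For small $d_2$ it asserts that very sparse eigenfunctions nevertheless overlap strongly. Numerical support for the ansatz, and for its analogue for higher moments, was given in [2, 3].

The standard testing ground is the critical power-law random banded matrix ensemble [4]. The entries $H_{aa'}$, $a,a'\in\mathbb Z$, are centred Gaussian variables, independent up to Hermiticity. The off-diagonal ones are real ($\beta=1$) or circular complex ($\beta=2$). We assume only that
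$$\langle|H_{aa'}|^2\rangle=s(|a-a'|),\qquad \frac{c_0}{1+r^2}\le s(r)\le\frac{C_0}{1+r^2}\quad(r\ge0),\tag{3}$$
with constants $0<c_0\le C_0$. This includes every positive profile with $s(0)=1/2$ and $s(r)\sim b^2/2r^2$, for every $b>0$.

For $b\ll1$, the leading term of $d_2$ was found in [5], and (2) was examined as $b\to0$ in [6]. The closest earlier work is that of Kravtsov, Ossipov and Yevtushenko [7], announced with Cuevas in [8]. Using the supersymmetric virial expansion at the band centre, they obtained
$$d_2=1-\mu=\frac{\pi b}{\sqrt2}+c_2(\pi b)^2+O(b^3),\qquad c_2\simeq0.083,\tag{4}$$
for $\beta=2$, and the first-order analogue for $\beta=1$. Their calculation is perturbative and uses an analytic regularization. They left open whether its outcome depends on the short-distance profile.

Later studies of the critical dynamics [9, 10] rest on perturbation theory, scaling arguments and numerics. The rigorous results of [11] on power-law band matrices concern band widths that grow with $N$. We know of no earlier proof of (2) at fixed $b$.

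Here we compare the two quantities in (1) directly, with no expansion in $b$. The relation between the exponents in (4) thereby becomes exact whenever they exist, for all couplings, all profiles (3) and both symmetry classes.

The proof has two main parts. We first show that, at broadening $\eta$, the Green's function depends only on a region of size about $1/\eta$, up to a small *relative* error and outside an event of superpolynomially small probability. Both features are needed, because the moments of interest may be dominated by rare samples. We then show that the hopping at distance about $1/\eta$ spreads the spectral weight of a site over neighbouring energy windows.

Several ideas are borrowed. Treating the hopping scale by scale goes back to Levitov [12]. Stability of resolvents under weak long-range Gaussian terms, with additive errors, was proved by von Soosten and Warzel [13]. Matrix concentration was applied to random quantum dynamics in [14, 15]. We also use the conjugation method of Combes and Thomas [16].

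Section 2 contains the definitions and the theorem. Sections 3 and 4 establish the locality of the Green's function, and Section 5 compares its moments at different spectral parameters. The results on $d_2$ and $\mu$ are proved in Sections 6 and 7. Two estimates on the density of states are left to the appendices.

## 2. Observables and scaling exponents

Let $H_\Lambda$ be the restriction of $H$ to a finite interval $\Lambda\subset\mathbb Z$, with eigenvalues $E_n$ and normalized eigenvectors $\psi_n$. Write $G(z)=(H_\Lambda-z)^{-1}$, and let $\nu_x=\sum_n|\psi_n(x)|^2\delta_{E_n}$ be the spectral measure of the basis vector $e_x$.

We have $H_\Lambda=H^\circ+\tau$, where $\tau=|\Lambda|^{-1}\mathrm{tr}\,H_\Lambda$ is independent of $H^\circ$. Its density $\gamma$ is Gaussian with variance $s(0)/|\Lambda|$. Hence
$$I_{q,x}(E):=\Big\langle\sum_n|\psi_n(x)|^{2q}\delta(E-E_n)\Big\rangle=\Big\langle\sum_n|\psi_n(x)|^{2q}\gamma(E-E_n^\circ)\Big\rangle\tag{5}$$
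is a continuous function of $E$.

Fix $E$ and take $\Lambda=\{1,\dots,N\}$. For $q\ge1$, the moments of the eigenfunctions and of the local density of states are
$$I_q(N)=\frac1N\sum_xI_{q,x}(E),\qquad \mathcal M_q(N,\eta)=\frac1N\sum_x\big\langle(\mathrm{Im}\,G_{xx}(E+i\eta))^q\big\rangle .\tag{6}$$
For $q\le2$ the sums run over all sites. For $q>2$ we restrict both sums to the central sites, those with $r_x:=\mathrm{dist}(x,\mathbb Z\setminus\Lambda)\ge N/4$. The customary division of $I_q$ by the density of states $I_1$ changes it only by a bounded factor (Lemma 1).

The time-averaged return probability at energy $E$ is
$$P_N(T)=\frac1{2\pi TN}\sum_x\Big\langle\Big|G_{xx}\Big(E+\frac i{2T}\Big)\Big|^2\Big\rangle .\tag{7}$$
By Plancherel's theorem, its integral over $E$ is the average of $|(e^{-itH_\Lambda})_{xx}|^2$ over sites, over disorder, and over $t>0$ with weight $T^{-1}e^{-t/T}$.

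Finally, fix a relative bin width $h\in(0,1/4]$. Write $[a\pm r]$ for $[a-r,a+r]$, and set $E_\pm=E\pm\omega/2$. Let $J_+=[E_+\pm h\omega]$ and $J_-=[E_-\pm h\omega]$. The binned correlator is
$$\mathcal C_N(\omega)=\frac1{N(2h\omega)^2}\sum_x\langle\nu_x(J_-)\,\nu_x(J_+)\rangle .\tag{8}$$
The bins are disjoint, so only pairs of different eigenfunctions contribute.

**Theorem.** *Assume (3), and fix $\beta\in\{1,2\}$, $E\in\mathbb R$, $h\in(0,1/4]$ and $q\ge1$. There are constants $K$ and $L_0$ such that, whenever $L\ge L_0$, each of the following ratios lies between $(\ln L)^{-K}$ and $(\ln L)^K$:*

*(a) $P_N(T)/I_2(L)$, where $L=\min(N,\lfloor T\rfloor)$;*

*(b) $\omega\,\mathcal C_N(\omega)/I_2(L)$, where $L=\lfloor1/\omega\rfloor$ and $N\ge L(\ln L)^K$;*

*(c) $\eta^{q-1}\mathcal M_q(N,\eta)/I_q(L)$, where $L=\min(N,\lfloor1/\eta\rfloor)$.*

*The constants do not depend on $N$ and are uniform for $E$ in bounded sets.*

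By this uniformity, the same bounds hold when all quantities are averaged over a bounded energy window. Taking logarithms gives the statement about exponents.

**Corollary.** *For $L$ and $N$ as in (b),*
$$\frac{\ln\mathcal C_N(\omega)}{\ln(1/\omega)}=1+\frac{\ln I_2(L)}{\ln L}+O\Big(\frac{\ln\ln L}{\ln L}\Big).\tag{9}$$
*For any number $d_2$, the three laws*
$$I_2(L)=L^{-d_2+o(1)},\qquad P_N(T)=T^{-d_2+o(1)},\qquad \mathcal C_N(\omega)=\omega^{-(1-d_2)+o(1)}$$
*are equivalent. Here $L\to\infty$ in the first, $T\to\infty$ with $N\ge T$ in the second, and $\omega\to0$ with $N$ as in (b) in the third.*

**Conventions.** Throughout, $L$ is large, $\ell=(\ln L)^2$ and $L_*=\exp((\ln L)^{3/2})$. A quantity is *negligible* if it is $O(L^{-D})$ for every $D$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Note that $L_*e^{-c\ell}$ and $1/L_*$ are negligible.

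Constants $c,C$ may depend on $c_0,C_0,q,h$ and on a bound for $|E|$. All estimates are uniform in $\Lambda$ and $x$. We write $X\asymp Y$ for $cY\le X\le CY$. We write $X\lesssim Y$ for $X\le\ell^CY$, and $X\approx Y$ for $X\lesssim Y\lesssim X$.

The spectral theorem gives, for $z=E+i\eta$ and $\eta'\ge\eta$,
$$\mathrm{Im}\,G_{xx}(z)=\eta\|G(z)e_x\|^2\ge\frac{\nu_x[E\pm\eta]}{2\eta},\qquad \frac\eta{\eta'}\le\frac{\mathrm{Im}\,G_{xx}(E+i\eta')}{\mathrm{Im}\,G_{xx}(z)}\le\frac{\eta'}\eta .\tag{10}$$
Likewise, shifting $E$ by $O(\eta)$ changes $\mathrm{Im}\,G_{xx}(z)$ by a bounded factor.

## 3. Operator bounds for the long-range hopping

We use two published inequalities. The first is due to Graf and Vaghi [17, Lemma 2]. For an $n\times n$ matrix $A$ with $\mathrm{Im}\,A:=(A-A^*)/2i>0$,
$$\int_{\mathbb R^n}\det\mathrm{Im}\,[\mathrm{diag}(v)-A]^{-1}\,dv\le\pi^n .$$
The second is Tropp's bound [18]. If $X$ is an $n_1\times n_2$ matrix depending linearly on independent standard Gaussian variables, then
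$$\mathbb P(\|X\|\ge t)\le(n_1+n_2)e^{-t^2/2v},\qquad v=\max(\|\langle X^*X\rangle\|,\|\langle XX^*\rangle\|).\tag{11}$$

We also need bounds of Wegner's type [19], which are proved in Appendix A.

**Lemma 1.** *The density $I_{1,x}$ of $\langle\nu_x\rangle$ is at most $C$, and at least $c$ on any given bounded set. Moreover, $|\langle G_{xx}(z)^2\rangle|\le C$ for $\mathrm{Im}\,z>0$.*

For $r\ge1$, let $H^r$ be $H_\Lambda$ with all entries $|a-a'|\ge r$ set to zero, and let $G^r$ be its resolvent. For large $r$ this is $H_\Lambda$ itself.

**Lemma 2.** *For deterministic weights $0\le w_a\le1$, and any $\eta>0$ and $t\ge0$,*
$$\mathbb P\Big(\sum_aw_a\,\mathrm{Im}\,G^r_{aa}(E+i\eta)>C\sum_aw_a+\frac t\eta\Big)\le2^{-t}.\tag{12}$$
*The constant is uniform in $E\in\mathbb R$.*

*Proof.* The matrix $A=\eta\,w^{1/2}(\mathrm{Im}\,G^r)w^{1/2}$ satisfies $0\le A\le1$, so $2^{\mathrm{tr}A}\le\det(1+A)$. By the Schur complement formula and the Graf–Vaghi bound, each principal minor of $\mathrm{Im}\,G^r$ of order $n$ has mean at most $C^n$. Expanding in principal minors gives $\langle\det(1+A)\rangle\le\prod_a(1+C\eta w_a)$. Now apply Markov's inequality. ∎

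For the rest of this section let $|\Lambda|\le3L_*$ and $\eta\ge L^{-2}$. By (11), $\|H^r\|\le L$ w.o.p. On this event,
$$|H^r-E-i\eta|^{-1}\le4\sum_{j=0}^{j_0}\mathrm{Im}\,G^r(E+2^ji\eta),\qquad j_0=\lceil4\log_2L\rceil .\tag{13}$$
To see this at an eigenvalue $\lambda$, keep only the first term with $2^j\eta\ge|\lambda-E|$.

**Lemma 3.** *Let $r\eta\ge\ell^3$, $z=E+i\eta$ and $Q=|H^r-z|^{-1}$. Let $V_{aa'}=t_{aa'}H_{aa'}$, where the $t_{aa'}$ are deterministic, bounded by $1$, and zero for $|a-a'|<r$. The matrix $V$ need not be Hermitian. Let $u$ be a vector depending only on $H^r$. Then w.o.p.*
$$\|Q^{1/2}VQ^{1/2}\|\le\frac{C\ell}{\sqrt{r\eta}}\le\frac12,\qquad\|Q^{1/2}Vu\|\le\frac{C\ell}{\sqrt r}\|u\|.\tag{14}$$

*Proof.* For each $a'$, apply (12) with $t=\ell$ and $w_a=r^2/(r^2+(a-a')^2)$ to every term of (13). Since $\sum_aw_a\le Cr$, a union bound gives, w.o.p.,
$$\max_{a'}\sum_a\frac{Q_{aa}}{r^2+(a-a')^2}\le\frac{C\ell}r .$$
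Condition on such an $H^r$. The matrix $V$ is independent of it, and entries belonging to different unordered pairs of sites are independent and centred. For any vector $v$, therefore,
$$\langle\|Q^{1/2}Vv\|^2\rangle_V\le2\sum_{a,a'}\langle|V_{aa'}|^2\rangle\,Q_{aa}|v_{a'}|^2\le\frac{C\ell}r\|v\|^2 .$$
The same holds for $V^*$. The parameter in (11) is thus at most $C\ell/(r\eta)$ for $Q^{1/2}VQ^{1/2}$, and at most $C\ell\|u\|^2/r$ for the column $Q^{1/2}Vu$. So (14) fails with conditional probability at most $CL_*e^{-\ell/2}$. ∎

The matrix $U=(H^r-z)Q$ is unitary. Hence, for any $V$ such that $X=Q^{1/2}VQ^{1/2}$ has norm at most $1/2$,
$$(H^r+V-z)^{-1}=Q^{1/2}(U+X)^{-1}Q^{1/2},\qquad\|(U+X)^{-1}\|\le2 .\tag{15}$$

## 4. Green's function: the effective system size

**Proposition 4.** *Let $L^{-2}\le\eta\le1$, $\ell^3\le M\le L$ and $z=E+i\eta$. Let $x\in B\subset\Lambda$ be finite intervals of any length, such that $B$ contains every site of $\Lambda$ within distance $\ell^4M/\eta$ of $x$. Then w.o.p.*
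$$\|G_\Lambda(z)e_x-G_B(z)e_x\|\le C\ell M^{-1/2}\,\|G_\Lambda(z)e_x\|,\tag{16}$$
*where vectors on $B$ are extended by zero.*

*Proof.* We have $\|G_\Lambda e_x\|\ge\|(H_\Lambda-\bar z)e_x\|^{-1}\ge1/L$ w.o.p. Negligible additive errors are therefore harmless. Put $R=M/\eta$.

*Step 1: reduction to $|\Lambda|\le3L_*$.* Let $\Lambda'=\Lambda\cap[x\pm L_*]$ and $u=G_{\Lambda'}e_x$. Let $g$ be multiplication by $(a-x)/L_*$. Then
$$G_\Lambda e_x-u=-G_\Lambda1_{\Lambda\setminus\Lambda'}Hu .$$
The entries of $H$ appearing here are independent of $u$. The sum $\sum_{a'\in\Lambda\setminus\Lambda'}s(|a-a'|)$ is always at most $C$, and it is at most $C/L_*$ if $|a-x|\le L_*/2$. Hence
$$\langle\|G_\Lambda e_x-u\|^2\rangle\le C\eta^{-2}\big\langle\|u\|^2/L_*+\|gu\|^2\big\rangle .$$
Since $ge_x=0$, we have $gu=G_{\Lambda'}[H_{\Lambda'},g]u$. The entries of the commutator have variance at most $C/L_*^2$, so (11) gives $\langle\|[H_{\Lambda'},g]\|^2\rangle\le C\ell/L_*$.

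The mean square error is thus at most $C\ell\eta^{-6}/L_*$. By Markov's inequality the error is negligible w.o.p. The same argument applies to $B$. We may therefore intersect both intervals with $[x\pm L_*]$.

*Step 2: removal of the long hops.* Take $V=H_\Lambda-H^R$ and $u=G^Re_x$. Then $Ge_x-u=-GVu$, and (14) and (15) give
$$\|Ge_x-u\|\le2\eta^{-1/2}\|Q^{1/2}Vu\|\le C\ell M^{-1/2}\|u\| .$$
This holds w.o.p. in both $\Lambda$ and $B$. It remains to show that $G^R_\Lambda e_x-G^R_Be_x$ is negligible.

*Step 3: exponential decay for the truncated matrix.* We work in $B$. Let $\theta$ be multiplication by $\alpha|a-x|$, with $\alpha=1/(\ell^3R)$. Decompose
$$e^\theta H^Re^{-\theta}-H^R=\sum_{r=1,2,4,\dots;\ r<R}V_r ,$$
where $V_r$ collects the entries with $r\le|a-a'|<2r$. These are entries of $H$ multiplied by deterministic numbers of modulus at most $4\alpha r$.

We estimate each $V_r$ at its own broadening $\eta_r=M/r\ge\eta$. Put $Q_r=|H^r-E-i\eta_r|^{-1}$ for $r\le R$, so that $Q_R=|H^R-z|^{-1}$. Lemma 3 gives, w.o.p.,
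$$\|Q_r^{1/2}V_rQ_r^{1/2}\|\le2\alpha r .$$
Next apply Lemma 3 and (15) to $V=H^R-H^r$ at the heights $2^j\eta_r$, $0\le j\le j_0$. This gives
$$\mathrm{Im}\,G^R(E+2^ji\eta_r)\le2|H^r-E-2^ji\eta_r|^{-1}\le2Q_r .$$
By (13),
$$Q_R\le\frac Rr\,|H^R-E-i\eta_r|^{-1}\le C\ell\,\frac Rr\,Q_r .$$
Thus $\|Q_R^{1/2}Q_r^{-1/2}\|^2\le C\ell R/r$, and
$$\|Q_R^{1/2}V_rQ_R^{1/2}\|\le C\ell\alpha R=C\ell^{-2}.$$

There are $O(\ln L)$ scales, so the sum over $r$ has norm at most $1/2$. Now (15) yields $\|e^\theta G_B^Re^{-\theta}\|\le2/\eta$. In particular, $\|e^\theta G^R_Be_x\|\le2/\eta$.

*Step 4: removal of the exterior.* The resolvent identity gives
$$G^R_\Lambda e_x-G^R_Be_x=-G^R_\Lambda1_{\Lambda\setminus B}H^R_\Lambda G^R_Be_x .$$
A site of $B$ that is coupled to $\Lambda\setminus B$ by $H^R$ lies at distance at least $(\ell^4-1)R$ from $x$. At such a site $\theta\ge\ell/2$. The right side therefore has norm at most $2L\eta^{-2}e^{-\ell/2}$ w.o.p., which is negligible. ∎

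## 5. Local density of states: dependence on energy and broadening

Suppose $|\Lambda|\le L^3$ and $|\delta|\le(\ell|\Lambda|)^{-1/2}$. The density $\gamma$ of $\tau$ then satisfies
$$\gamma(t+\delta)\le C\gamma(t)+\varrho(t),\tag{17}$$
where $\varrho\ge0$ has negligible supremum and negligible integral. Indeed, the ratio $\gamma(t+\delta)/\gamma(t)$ is bounded for $|t|\le(\ell/|\Lambda|)^{1/2}$, and the rest is a Gaussian tail.

Now let $\Lambda\ni x$ be any finite interval. Writing $\|\cdot\|_q$ for the $L^q$ norm over the disorder, put
$$m(E,\eta)=\|\mathrm{Im}\,G_{xx}(E+i\eta)\|_q,\qquad\Phi_x(\eta)=\eta^{q-1}m(E,\eta)^q .$$
By Lemma 1 and (10), $c\le m(E,\eta)\le1/\eta$ for $0<\eta\le1$.

**Lemma 5.** *There is a constant $A$ such that, for $L^{-2}\le\eta\le\eta'\le1$,*
$$m(E,\eta)\le\frac2\eta\big\|\nu_x[E\pm A\eta]\big\|_q+2\ell^{10},\tag{18}$$
$$\Phi_x(\eta)\lesssim\Phi_x(\eta')\lesssim(\eta'/\eta)^{q-1}\Phi_x(\eta).\tag{19}$$

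*Proof.* Put $y=\ell^{-5}\sqrt\eta$. By (10) and Proposition 4 with $M=\ell^3$, replacing $\Lambda$ by $\Lambda\cap[x\pm\ell^7/\eta]$ changes $m$ by a bounded factor. The exceptional event is harmless because $m\ge c$ and $\mathrm{Im}\,G_{xx}\le L^2$. In the smaller interval, a shift of $E$ is a shift of $\tau$, and (17) applies for $|\delta|\le y$. Hence
$$m(E',\eta)\asymp m(E,\eta)\qquad\text{for }|E'-E|\le y.\tag{20}$$

To prove (18), take a large integer $A$ and split the spectral integral for $\mathrm{Im}\,G_{xx}$ into three parts.

- The part $|\lambda-E|\le A\eta$ is at most $\nu_x[E\pm A\eta]/\eta$.
- The part $|\lambda-E|>y$ is at most $\eta/y^2=\ell^{10}$.
- By (10), the remainder is at most $\sum_\pm\sum_{A\le k\le y/\eta}2k^{-2}\,\mathrm{Im}\,G_{xx}(E\pm k\eta+i\eta)$.

By (20), the last expression has $L^q$ norm at most $(C/A)\,m(E,\eta)$. Choosing $A\ge2C$ proves (18).

For (19), abbreviate $m(\eta)=m(E,\eta)$ and set $\tilde m=m+\ell^{10}$, so that $\tilde m\approx m$. We first claim that, if $\eta\le\ell^{-24}$ and $\eta\le\eta'\le\eta^{3/4}$, then
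$$c\,\tilde m(\eta')\le\tilde m(\eta)\le C(\eta'/\eta)^{1-1/q}\,\tilde m(\eta').\tag{21}$$
In this range $A\eta'\le y$.

For the left inequality, cover $[E\pm A\eta']$ by $C\eta'/\eta$ intervals of length $2\eta$. Then (10) and (20) give $\|\nu_x[E\pm A\eta']\|_q\le C\eta'm(\eta)$. Insert this into (18) at broadening $\eta'$.

The right inequality follows from (10) if $\eta'\le10A\eta$. Otherwise $[E\pm\eta']$ contains at least $c\eta'/\eta$ disjoint intervals $J_k$ of length $2A\eta$. By (18) and (20), each satisfies $\|\nu_x(J_k)\|_q\ge\eta(c\,m(\eta)-\ell^{10})$. Since $\sum_k\nu_x(J_k)^q\le\nu_x[E\pm\eta']^q$, we obtain
$$(\eta'/\eta)^{1/q}\,\eta\,(c\,m(\eta)-\ell^{10})\le C\eta'\,m(\eta').$$
This proves (21).

Starting from $\eta\ge L^{-2}$, the map $\eta\mapsto\eta^{3/4}$ exceeds $\ell^{-24}$ after $O(\ln\ln L)$ steps. The constants in (21) therefore accumulate to at most $\ell^C$. On the remaining range $[\ell^{-24},1]$, (10) costs another power of $\ell$. Thus
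$$m(\eta')\lesssim m(\eta)\lesssim(\eta'/\eta)^{1-1/q}m(\eta')$$
in the whole range, which is (19). ∎

## 6. Fractal dimension $d_2$ and return probability: the non-perturbative result

We first treat broadenings below the level spacing.

**Lemma 6.** *If $|\Lambda|=L$, $x\in\Lambda$ and $0<\eta\le1/L$, then $\Phi_x(\eta)\approx I_{q,x}(E)$.*

*Proof.* Write $\mathrm{Im}\,G_{xx}=\sum_nw_nk_n$, with $w_n=|\psi_n(x)|^2$ and $k_n=\eta/((E_n-E)^2+\eta^2)$. Since $(\sum w_nk_n)^q\ge\sum w_n^qk_n^q$,
$$\Phi_x(\eta)\ge\frac c\eta\int_{E-\eta}^{E+\eta}I_{q,x}(E')\,dE'\ge c\,I_{q,x}(E).$$
The last step uses (5) and $\gamma(t+\delta)+\gamma(t-\delta)\ge2e^{-L\delta^2/2s(0)}\gamma(t)$.

For the upper bound, note first that Hölder's inequality and Lemma 1 give
$$c\le I_{1,x}(E)\le I_{q,x}(E)^{1/q}\Big(\sum_aI_{1,a}(E)\Big)^{1-1/q}\le I_{q,x}(E)^{1/q}(CL)^{1-1/q}.$$
So $I_{q,x}(E)\ge cL^{1-q}$, and negligible errors can be dropped. By (17), $I_{q,x}(E')\le CI_{q,x}(E)$ for $|E'-E|\le y:=(\ell L)^{-1/2}$.

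Let $\Omega$ be the event
$$\sup_{\lambda\in\mathbb R}\sum_n\frac1{1+L^2(E_n-\lambda)^2}\le C\ell .$$
It holds w.o.p.: use $\|H_\Lambda\|\le L$, and apply (12) with unit weights and broadening $1/L$ on a grid of mesh $1/L$ in $[-L,L]$.

The event $\Omega$ depends only on $H^\circ$. Also $\eta^{q-1}(\mathrm{Im}\,G_{xx})^q\le\mathrm{Im}\,G_{xx}$, whose average over $\tau$ is at most $\pi\sup\gamma\le C\sqrt L$. The complement of $\Omega$ therefore contributes a negligible amount to $\Phi_x$, however small $\eta$ is.

On $\Omega$ we have $\eta\sum_nk_n\le C\ell$. The levels with $|E_n-E|>y$ contribute at most $\eta/y^2\le\ell$ to $\mathrm{Im}\,G_{xx}$. Hölder's inequality for the other levels gives
$$\eta^{q-1}(\mathrm{Im}\,G_{xx})^q\le C\ell^{q-1}\sum_{|E_n-E|\le y}w_n^qk_n+C\ell^qL^{1-q}.$$
The mean of the sum is at most $\pi\sup_{|E'-E|\le y}I_{q,x}(E')\le CI_{q,x}(E)$. Hence $\Phi_x(\eta)\le C\ell^qI_{q,x}(E)$. ∎

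Next we remove the dependence on the sample and on the site. Let $\phi(\eta)$ denote $\Phi_0(\eta)$ for the interval $[-L,L]$. For any $\Lambda\ni x$,
$$\Phi_x(\eta)\approx\phi(\eta)\qquad\text{if }1/L\le\eta\le1\text{ and }r_x\eta\ge1/4 .\tag{22}$$
For $\eta\ge\ell^{-8}$ both sides are $\approx1$. Otherwise, use (10) to pass to the broadening $\ell^8\eta$. Proposition 4 with $M=\ell^3$ then reduces both sides to a centred interval of radius $1/(\ell\eta)<r_x$. Translation invariance finishes the proof of (22).

For a site with $r_x<L/4$, (19) and (22) give
$$\Phi_x(1/L)\lesssim\Phi_x(1/r_x)\approx\phi(1/r_x)\lesssim(L/r_x)^{q-1}\phi(1/L).$$
If $q\le2$, the factors $(L/r_x)^{q-1}$ sum over these sites to at most $CL\ln L$. If $q>2$ and $N\ge L$, these sites do not occur in (6). At least half of all sites have $r_x\ge N/4$. We conclude that
$$L^{1-q}\mathcal M_q(N,1/L)\approx\phi(1/L)\approx I_q(L)\qquad\text{for all }N\ge L.\tag{23}$$
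The second relation is the first one at $N=L$, combined with Lemma 6.

*Proof of part (c).* If $L=N$, then $\eta\le1/L$, and we sum Lemma 6 over the sites. Otherwise $\eta\asymp1/L$, and we use (10) and (23). ∎

*Proof of part (a).* We have
$$(\mathrm{Im}\,G_{xx})^2\le|G_{xx}|^2=2(\mathrm{Im}\,G_{xx})^2+\mathrm{Re}\,G_{xx}^2 .$$
Lemma 1 and the bound $m\ge c$ give $\langle|G_{xx}|^2\rangle\asymp\langle(\mathrm{Im}\,G_{xx})^2\rangle$. By (10), $P_N(T)\asymp T^{-1}\mathcal M_2(N,1/T)$, and part (c) applies. ∎

## 7. Dynamical exponent $\mu$: the non-perturbative result

In this section $q=2$, $L=\lfloor1/\omega\rfloor$ and $N\ge\ell^{38}L$. We write $H$ for the matrix on $\Lambda=\{1,\dots,N\}$, and set
$$\eta=h\omega,\qquad z=E_++i\eta,\qquad u=G(z)e_x,\qquad Y=\eta\,\mathrm{Im}\,G_{xx}(z)=\eta^2\|u\|^2 .$$
Then $\nu_x(J_\pm)\le CY$ and $\langle Y^2\rangle\asymp\omega\,\Phi_x(1/L)$. With (23), this proves the upper bound in part (b).

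The lower bound is the statement that different eigenfunctions overlap. It fails for a diagonal matrix, and it is the only place where we need the lower bound in (3) for $r\ge1$. By (22) and (23), it follows from the next proposition.

**Proposition 7.** *If $r_x\ge N/4$, then $\langle\nu_x(J_-)\nu_x(J_+)\rangle\ge c\,\ell^{-67}\langle Y^2\rangle$.*

*Proof.* Let $J'_\pm$ be the middle halves of $J_\pm$. Choose smooth functions $0\le\chi_\pm\le1$, supported in $J_\pm$ and equal to $1$ on $J'_\pm$, by rescaling one fixed function. Put
$$f_\pm=\chi_\pm(H)e_x,\qquad F=f_-\otimes f_+,\qquad Z=\nu_x(J'_-).$$
Then $\|F\|^2\le\nu_x(J_-)\nu_x(J_+)$ and $Z\le\|f_-\|^2\le CY$. We shall show that $F$ cannot be small in mean square, because its gradient with respect to the disorder dominates its second derivatives.

*Step 1: a Wigner–Dyson component.* Let $B=[x\pm\ell^{37}/\eta]\cap\mathbb Z$, which lies in $\Lambda$, and put $\sigma^2=c_0/(2|B|^2)$. By (3), $H$ can be realized as a sum of two independent Gaussian matrices, one of which is a GOE or GUE matrix $W$ on $B$ with off-diagonal variance $\sigma^2$.

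Write $W=\sum_\alpha\xi_\alpha W_\alpha$ with independent standard real Gaussians $\xi_\alpha$. For all vectors $v,w$,
$$\sigma^2\|1_Bv\|^2\|1_Bw\|^2\le\sum_\alpha|v^*W_\alpha w|^2\le2\sigma^2\|1_Bv\|^2\|1_Bw\|^2 .\tag{24}$$
Indeed, the sum equals the left side plus $(2-\beta)\sigma^2|v^T1_Bw|^2$.

Let $\nabla$ denote the gradient in $\xi$, with Euclidean norms on all tensors. Set $\kappa=\sigma^2|B|/\eta\asymp\ell^{-37}$.

*Step 2: a typical event.* W.o.p.,
$$\mathrm{tr}\,1_B\,\mathrm{Im}\,G(z)\le C|B|,\qquad \|1_{\Lambda\setminus B}u\|\le\epsilon\|u\|,\qquad \mathrm{tr}\,1_B1_{J'_+}(H)\ge c\eta|B|,\tag{25}$$
where $\epsilon^2=C\ell^{-31}$. The first bound is (12). The second is Proposition 4 with $M=\ell^{33}$. The third is proved in Appendix B. Steps 3 and 4 take place on this event.

*Step 3: upper bounds on derivatives.* We claim that
$$\|\nabla^jf_\pm\|^2\le C\kappa^jY,\qquad j=0,1,2.\tag{26}$$
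The Helffer–Sjöstrand formula [20], with an almost analytic extension of order three, gives
$$\chi_\pm(H)=\int a_\pm(\zeta)G(\zeta)\,d^2\zeta,\qquad|a_\pm(\zeta)|\le C\eta^{-4}|\mathrm{Im}\,\zeta|^3,$$
where $a_\pm$ is supported in $|\zeta-z|\le C\eta$. For such $\zeta$ and any vector $v$,
$$\|G(\zeta)v\|\le C\eta|\mathrm{Im}\,\zeta|^{-1}\|G(z)v\| .$$
By (24) and (25),
$$\sum_\alpha\|G(z)W_\alpha v\|^2\le2\sigma^2\eta^{-1}\big(\mathrm{tr}\,1_B\,\mathrm{Im}\,G(z)\big)\|v\|^2\le C\kappa\|v\|^2 .$$
Since $\partial_\alpha G=-GW_\alpha G$, these two estimates give
$$\|\nabla^jG(\zeta)e_x\|\le C(\eta/|\mathrm{Im}\,\zeta|)^{j+1}\kappa^{j/2}\|u\| .$$
Integration over $\zeta$ proves (26).

*Step 4: a lower bound on the gradient.* For $\lambda\in J'_+$ let $k_\lambda(t)=(1-\chi_+(t))/(\lambda-t)$, with $k_\lambda=0$ on $J'_+$. The divided-difference formula for the derivative of a matrix function gives
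$$\psi_n^*\,\partial_\alpha f_+=\psi_n^*W_\alpha k_{E_n}(H)e_x\qquad\text{for }E_n\in J'_+ .$$
Summing the squared moduli over $\alpha$ and over these $n$, and using (24) and (25), we find
$$\|\nabla f_+\|^2\ge c\kappa\inf_{\lambda\in J'_+}\eta^2\|1_Bk_\lambda(H)e_x\|^2 .\tag{27}$$

We bound the right side by testing against $u$. The function $(E_+-t)k_\lambda(t)$ is nonnegative everywhere and at least $1/2$ on $J_-$. Therefore
$$-\mathrm{Re}\;u^*k_\lambda(H)e_x=\int\frac{(E_+-t)k_\lambda(t)}{|t-z|^2}\,\nu_x(dt)\ge\frac{cZ}{\eta^2}.$$
Also $|k_\lambda(t)|\le C/|t-z|$, so $\|k_\lambda(H)e_x\|\le C\|u\|$. Splitting the scalar product between $B$ and its complement gives
$$cZ\le\sqrt Y\,\eta\|1_Bk_\lambda(H)e_x\|+C\epsilon Y .$$
Thus $\eta^2\|1_Bk_\lambda(H)e_x\|^2\ge cZ^2/Y-C\epsilon^2Y$. Inserting this in (27) and using $Z\le\|f_-\|^2\le CY$, we obtain
$$\|f_-\|^2\|\nabla f_+\|^2\ge\kappa\,(cZ^3/Y-C\epsilon^2Y^2).\tag{28}$$

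*Step 5: averaging.* Expand $F$ in Hermite polynomials of $\xi$. The component of degree $n$ enters $\langle\|\nabla F\|^2\rangle$ with weight $n$, and $\langle\|\nabla^2F\|^2\rangle$ with weight $n(n-1)$. Since $n\le1+n(n-1)$,
$$\langle\|\nabla F\|^2\rangle\le\langle\|F\|^2\rangle+\langle\|\nabla^2F\|^2\rangle .\tag{29}$$
On the event (25), the product rule and (26) give $\|\nabla^2F\|^2\le C\kappa^2Y^2$, as well as
$$\begin{aligned}\|\nabla F\|^2&\ge\|f_-\|^2\|\nabla f_+\|^2-2\|F\|\,\|\nabla f_-\|\,\|\nabla f_+\|\\&\ge\|f_-\|^2\|\nabla f_+\|^2-\|F\|^2-C\kappa^2Y^2 .\end{aligned}$$
Outside that event, (26) still holds with $\kappa/\eta$ in place of $\kappa$, and $Y\le1$. Its complement therefore contributes only negligible terms. Combining these bounds with (28) and (29),
$$2\langle\|F\|^2\rangle\ge\kappa\Big(c\langle Z^3/Y\rangle-C(\epsilon^2+\kappa)\langle Y^2\rangle\Big)-\text{negligible}.\tag{30}$$

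It remains to compare $Z$ with $Y$. Apply (18) at energy $E_-$ and broadening $\eta/2A$, and use $\langle Z\rangle\ge c\eta$ from Lemma 1. This gives
$$\|Y\|_2\le C\eta\,m(E_-,\eta/2A)\le C\|Z\|_2+C\ell^{10}\eta\le C\ell^{10}\|Z\|_2 .$$
By Hölder's inequality,
$$\langle Z^3/Y\rangle\ge\langle Z^2\rangle^{3/2}\langle Y^2\rangle^{-1/2}\ge c\,\ell^{-30}\langle Y^2\rangle .$$
Since $\epsilon^2+\kappa\le C\ell^{-31}$ and $\langle Y^2\rangle\ge c\eta^2$, the first term in (30) dominates. Hence $\langle\|F\|^2\rangle\ge c\,\ell^{-67}\langle Y^2\rangle$. ∎

This completes the proof of the theorem.

## 8. Conclusion

For every Gaussian ensemble (3) and every fixed energy, a time $T\le N$ or an inverse frequency $1/\omega$ in the range of part (b) acts as an effective system size. The time-averaged return probability and the binned correlator are determined by the inverse participation ratio at that size, up to logarithmic factors. Whenever the exponents exist, Chalker's relation therefore has no corrections in $b$, perturbative or otherwise, and it holds for every short-distance profile. Part (c) gives the analogous relation for all moments $q\ge1$, using central sites when $q>2$.

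We have not proved that $-\ln I_2(L)/\ln L$ converges; relation (9) holds whether or not it does. We have also not rederived the coefficients in (4), or shown that the value of $d_2$ is independent of the profile. Removing the logarithmic factors, the time average and the binning would require further arguments.

## Appendix A. Bounds on the mean density of states

We prove Lemma 1. Let $H'$ be $H_\Lambda$ with the site $x$ deleted, and let $v$ be the deleted column without its diagonal entry. Then
$$G_{xx}(z)=\frac1{H_{xx}-\zeta},\qquad\zeta=z+\Sigma(z),\qquad\Sigma(z)=v^*(H'-z)^{-1}v .$$
Here $\zeta$ is independent of $H_{xx}$ and $\mathrm{Im}\,\zeta>0$.

Let $p$ be the Gaussian density of $H_{xx}$. The average of $G_{xx}^2$ over $H_{xx}$ equals $-\int_0^\infty t\,e^{it\zeta-s(0)t^2/2}dt$, whose modulus is at most $1/s(0)$. The average of $\pi^{-1}\mathrm{Im}\,G_{xx}$ is the Poisson integral of $p$ at $\zeta$. A fixed real $\lambda$ is almost surely not an eigenvalue of $H'$, so dominated convergence gives
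$$I_{1,x}(\lambda)=\langle p(\lambda+\Sigma(\lambda))\rangle\le\sup p .$$

For the lower bound it suffices to show that the real variable $\Sigma=\Sigma(\lambda)$ is tight, uniformly in $\Lambda$, $x$ and $\lambda$. Let $S$ be the diagonal matrix with entries $S_a=s(|a-x|)$, $a\ne x$. For $t\ge0$, Gaussian integration over $v$ gives
$$\langle e^{i\beta t\Sigma/2}\rangle_v=\Big[\frac{\det(H'-\lambda-itS)}{\det(H'-\lambda)}\Big]^{-\beta/2}=\prod_a(1-itS_ag_a)^{-\beta/2}.$$
The product arises by adding the entries of $-itS$ one at a time. The number $g_a$ is the $aa$ entry of the inverse matrix just before the entry at $a$ is added. All these matrices are invertible when $H'-\lambda$ is.

We have $\mathrm{Im}\,g_a\ge0$, so each $1-itS_ag_a$ has real part at least $1$. By continuity in $t$, the powers are the principal ones. Each factor in the product thus has modulus at most $1$ and differs from $1$ by at most $\min(2,tS_a|g_a|)$.

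By Cramer's rule, $|g_a|\le|H_{aa}-y_a|^{-1}$ with $y_a$ real and independent of $H_{aa}$. Hence $\langle|g_a|^{2/3}\rangle\le C$, and
$$|1-\langle e^{i\beta t\Sigma/2}\rangle|\le Ct^{2/3}\sum_aS_a^{2/3}\le Ct^{2/3}.$$
The elementary inequality $\mathbb P(|\Sigma|>2/t)\le t^{-1}\int_{-t}^t(1-\langle e^{it'\Sigma}\rangle)\,dt'$ now gives $\mathbb P(|\Sigma|\le C)\ge1/2$. Since $p$ is positive and continuous, the lower bound follows. ∎

## Appendix B. Number of states in an energy window

We prove the third bound in (25). Let $\eta_1=\varepsilon\eta$, with a small constant $\varepsilon$ chosen below. The constants $c,C$ in this appendix do not depend on $\varepsilon$.

Pack $B$ with disjoint intervals $B_j$ of length $n=3\lceil\ell^7/\eta_1\rceil$. For large $L$ there are at least $\ell$ of them, and they cover at least half of $B$. Let $X_j$ be the sum of $\mathrm{Im}\,(G_{B_j})_{aa}(E_++i\eta_1)$ over the middle third of $B_j$.

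The $X_j$ are independent. Lemma 1 gives $\langle X_j\rangle\ge cn$, and Lemma 2 gives $\langle X_j^2\rangle\le Cn^2$. By the Paley–Zygmund inequality, $X_j\ge cn$ with probability at least $c$. By Chernoff's bound, $\sum_jX_j\ge c|B|$ w.o.p.

Now apply Proposition 4 with $M=\ell^3$ at every site of the middle thirds. There are only polynomially many such sites, so w.o.p.
$$\mathrm{tr}\,1_B\,\mathrm{Im}\,G_\Lambda(E_++i\eta_1)\ge\tfrac12\sum_jX_j\ge c|B| .$$
For real $t$,
$$\frac{\eta_1}{t^2+\eta_1^2}\le\frac1{\eta_1}\,1_{\{|t|\le\eta/2\}}+5\varepsilon\,\frac\eta{t^2+\eta^2}.$$
Together with the first bound in (25), this yields
$$c|B|\le\eta_1^{-1}\,\mathrm{tr}\,1_B1_{J'_+}(H)+C\varepsilon|B| .$$
Choosing $\varepsilon$ small enough proves the claim. ∎
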